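# Minimizing the sum of many generalized Rayleigh quotients: Nearly optimal approximation and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum of a sum of $p$ real generalized Rayleigh quotients, with $p$ part of the input, is approximated within a factor $O(p\log p)$ in deterministic polynomial time. The matrices are assumed to be rational and positive semidefinite, each denominator being nonzero and sharing no null vector with its numerator. The factor is nearly optimal: $p^{1-\epsilon}$ is NP-hard to achieve, and $o(p/\log^2p)$ would refute the Exponential Time Hypothesis. The same bounds hold for weighted total least squares with positive definite row covariances and nonsingular Tikhonov regularization. The main tool is a constructive polarization inequality with matrix weights.

**Keywords:** Fractional programming; Rayleigh quotient; Total least squares; Approximation algorithm; Polarization inequality

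## 1. Introduction

We study the sum-of-quadratic-ratios problem

$$\text{(SRQ)}\quad \inf\ r(x):=\sum_{i=1}^p\frac{x^TA_ix}{x^TB_ix}\quad \text{s.t.}\ \ x\in\mathbb R^n,\ \ x^TB_ix>0,\ i=1,\dots,p,$$

where $p\ge2$ is part of the input and the rational symmetric matrices satisfy

$$A_i\succeq0,\qquad 0\ne B_i\succeq0,\qquad A_i+B_i\succ0,\qquad i=1,\dots,p. \tag{1}$$

The last condition says that no quotient takes the form $0/0$ at a nonzero vector. We write $v(\cdot)$ for the optimal value, $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$ and $\log=\log_2$.

A single quotient gives a generalized eigenvalue problem. Sums of two quotients were studied by Zhang [18] and by Nguyen et al. [13]. Xia, Wang and Wang [15] treated them through the fractional semidefinite relaxation

$$(\text{SRQ}_{\rm FSDP})\quad \inf\ \sum_{i=1}^p\frac{\operatorname{tr}(A_iX)}{\operatorname{tr}(B_iX)}\quad\text{s.t.}\ \ X\succeq0,\ \ \operatorname{tr}(B_iX)>0,\ i=1,\dots,p.$$

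For positive definite data they proved that it is tight when $p=2$. Extending [6], they also gave a fully polynomial time approximation scheme for such programs with a fixed number of ratios and constraints. For fixed $p$, (SRQ) also falls within the scope of algorithms for few quadratic forms [8]. All of these running time bounds are exponential in $p$.

In data fitting, however, $p$ counts the data sources [7] or even the observations. If the $i$th observation $(a_i;b_i)$ has its own error covariance $V_i\succ0$, the weighted total least squares model [11] with Tikhonov regularization is

$$\text{(WRLS)}\quad \min_{x\in\mathbb R^n}\ \sum_{i=1}^p\frac{(a_i^Tx-b_i)^2}{(x;-1)^TV_i(x;-1)}+\rho\|Lx\|^2,$$

where $\rho>0$, $L$ is nonsingular and all data are rational. When every $V_i=I$, this is the problem (RLS) of [4,15].

For large $p$, the standard approach is to minimize the largest ratio over $X\succeq0$, which is a quasiconvex problem, and then to apply Gaussian rounding as in Luo et al. [10]. This leads to a factor of order $p^2$, and to our knowledge no better guarantee was available. The min–max bound cannot certify more. Indeed, take $A_i=I$ and $B_i=u_iu_i^T$, where the unit vectors $u_i$ span $p$ equally spaced lines in $\mathbb R^2$ (cf. [10]). Every ratio equals $2$ at $X=I$, whereas for every feasible $x$ there is an angle $\phi$ with

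$$r(x)=\sum_{i=1}^p\frac1{\sin^2(\phi+i\pi/p)}=\frac{p^2}{\sin^2(p\phi)}\ge p^2. \tag{2}$$

One factor $p$ is lost in replacing the sum by a maximum, and another in passing from $X$ to $x$.

In this paper, we show that these two losses need not multiply. Under (1), we compute in deterministic polynomial time a feasible $x$ with

$$r(x)\le O(p\log p)\,v(\text{SRQ}_{\rm FSDP})\le O(p\log p)\,v(\text{SRQ}).$$

We then prove that the factor $p^{1-\epsilon}$ is NP-hard to achieve for every fixed $\epsilon>0$. Thus, unless P = NP, the best possible exponent of $p$ is exactly $1$, for (SRQ) and also for (WRLS). If the sum in (SRQ) is replaced by the $\ell_q$-norm of the quotients, $1\le q\le\infty$, the exponent is exactly $2-1/q$.

The key step is the following inequality. For unit vectors $u_i\in\mathbb R^n$ and matrices $E_i\succeq0$ with $\sum_iE_i\preceq I$, some $w$ satisfies

$$\sum_{i=1}^p\frac{w^TE_iw}{(u_i^Tw)^2}=O(p\log p).$$

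For $E_i=I/p$, the sharp bound $p$ is the strong polarization conjecture of Ball and Frenkel; see [2] for the planar case. A proof of that conjecture by the Euler–Jacobi formula has been announced [12]; we cite it from memory and do not use it. Our inequality loses a logarithm, but it is constructive and allows numerators that depend on the direction of $w$. Both features are needed for (SRQ). Its proof develops the variational idea of Bang's plank lemma [3], with plank widths that move with the point.

Section 2 reduces (SRQ) to this inequality, and Section 3 proves it. Section 4 derives the approximation and hardness results. Section 5 concludes.

## 2. Reformulation as a matrix-weighted polarization problem

We first rescale the quotients so that each denominator, in its own best direction, is as large as all the numerators together. The procedure is a discrete form of the monotone iterations used in power control [16]. Below, a *normalized rational vector* is a vector $g/\|g\|$, represented by a nonzero rational $g$.

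**Theorem 2.1.** *Assume (1). In polynomial time one can find either a feasible $x$ with $r(x)=0$, or*

- *a rational number $0<\lambda\le64\,v(\mathrm{SRQ}_{\rm FSDP})$ and a nonsingular rational matrix $T$,*
- *rational matrices $E_i\succeq0$ with $\sum_iE_i\preceq I$, and normalized rational vectors $u_i$,*

*such that, whenever $u_i^Tw\ne0$ for all $i$, the point $x=Tw$ is feasible and*

$$\frac{x^TA_ix}{x^TB_ix}\le\lambda\,\frac{w^TE_iw}{(u_i^Tw)^2},\qquad i=1,\dots,p. \tag{3}$$

**Proof.** If $\sum_iA_i$ has a null vector $x\neq0$, then $A_ix=0$ and, by (1), $x^TB_ix>0$ for all $i$. Hence $r(x)=0$.

Otherwise, compute a rational $t_0>0$ with $\sum_iA_i\succeq t_0(\max_j\operatorname{tr}B_j)I$. Let $v^*=v(\text{SRQ}_{\rm FSDP})$. Since $\operatorname{tr}(B_iX)\le\operatorname{tr}B_i\operatorname{tr}X$, we have $v^*\ge t_0$. Define

$$\widetilde A_i=A_i+(t_0/p)B_i\succ0.$$

With these numerators, the relaxation has value $\widetilde v=v^*+t_0\le2v^*$.

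For $\mu\in\mathbb R^p$, let $Q(\mu)=I+\sum_j\mu_j\widetilde A_j$. Given a rational $t>0$, start from $\mu_i=1/(t\operatorname{tr}B_i)$ and repeat the following steps.

1. If $\sum_j\mu_j\widetilde A_j\succeq I$, stop with *failure*.
2. Otherwise, if $Q(\mu)\succeq2t\mu_iB_i$ for some $i$, double that $\mu_i$.
3. Otherwise, stop with *success*.

No $\mu_i$ is doubled once it exceeds $1/\lambda_{\min}(\widetilde A_i)$. The procedure therefore takes time polynomial in the size of the data and of $t$. The relations

$$Q(\mu)\succeq t\mu_iB_i,\qquad i=1,\dots,p, \tag{4}$$

hold initially. They are preserved by Step 2, because $Q(\mu)$ only increases.

In case of failure, (4) gives $2\sum_j\mu_j\widetilde A_j\succeq t\mu_iB_i$ for every $i$. For a feasible $X$, choose $i$ maximizing $\mu_i\operatorname{tr}(B_iX)$. Then

$$\sum_j\frac{\operatorname{tr}(\widetilde A_jX)}{\operatorname{tr}(B_jX)}\ge\frac{\sum_j\mu_j\operatorname{tr}(\widetilde A_jX)}{\mu_i\operatorname{tr}(B_iX)}\ge\frac t2 .$$

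Thus failure implies $t\le2\widetilde v$.

Run the procedure for $t=t_0,2t_0,4t_0,\dots$ until the first success. A nonzero row of $B_i$ annihilates at most $n-1$ of the vectors $(1,k,\dots,k^{n-1})^T$, $k=1,\dots,pn$. So one of these vectors is feasible, and $\widetilde v$ is at most exponential in a polynomial of the input size. Hence polynomially many runs suffice. Either the successful $t$ equals $t_0$, or the run at $t/2$ failed. In both cases $t\le4\widetilde v\le8v^*$.

Let $Q=Q(\mu)$ at success. None of the matrices $Q-2t\mu_iB_i$ is positive semidefinite, so Gaussian elimination gives rational vectors $z_i$ with

$$z_i^TQz_i<2t\mu_i\,z_i^TB_iz_i.$$

Diagonalizing $Q$ by a rational congruence and scaling by powers of two, we obtain a rational $T$ with $I/4\preceq T^TQT\preceq I$. Put

$$\lambda=8t,\qquad E_i=\mu_iT^TA_iT,\qquad G_i=\lambda\mu_iT^TB_iT,\qquad w_i=T^{-1}z_i.$$

Then $\lambda\le64v^*$, $\sum_iE_i\preceq T^TQT\preceq I$, and $w_i^TG_iw_i>4z_i^TQz_i\ge\|w_i\|^2$. It follows that

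$$\|G_iw_i\|^2\ge\frac{(w_i^TG_iw_i)^2}{\|w_i\|^2}\ge w_i^TG_iw_i>0.$$

Set $u_i=G_iw_i/\|G_iw_i\|$. By the Cauchy–Schwarz inequality for $G_i$,

$$(u_i^Tw)^2\le\frac{(w_i^TG_iw_i)(w^TG_iw)}{\|G_iw_i\|^2}\le w^TG_iw .$$

The $i$th quotient at $x=Tw$ equals $\lambda\,w^TE_iw/w^TG_iw$. This proves feasibility and (3). □

## 3. A constructive polarization inequality with matrix weights

This section is devoted to the following result.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $p\ge2$, let $u_1,\dots,u_p\in\mathbb R^n$ be unit vectors, and let $E_i\succeq0$ satisfy $\sum_iE_i\preceq I$. Then there is a vector $w$, with $u_i^Tw\neq0$ for all $i$, such that*

$$\sum_{i=1}^p\frac{w^TE_iw}{(u_i^Tw)^2}\le Cp\log p,\qquad \max_i\frac{w^TE_iw}{(u_i^Tw)^2}\le Cp. \tag{5}$$

*If the $E_i$ are rational and the $u_i$ are normalized rational vectors, a rational such $w$ can be found in deterministic polynomial time.*

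We begin by assigning a scale $\sigma_i$ to each $u_i$. The scales come from the semidefinite relaxation of the product of the forms $(u_i^Tw)^2$; see [17].

**Lemma 3.2.** *There are numbers $\sigma_i>0$ with $1/p\le\sigma_i^2\le2$ and*

$$\sum_i\frac{u_iu_i^T}{\sigma_i^2}\preceq4pI, \tag{6}$$

*and a list $Z$ of vectors such that, with $\mathbb E$ denoting the average over $\zeta\in Z$,*

$$\mathbb E\|\zeta\|^2=2,\qquad \mathbb E|u_i^T\zeta|\ge\sigma_i/2,\quad i=1,\dots,p. \tag{7}$$

*The length of $Z$ and the norms of its members are bounded by a polynomial in $p$.*

**Proof.** For $Y\succeq0$ with $\operatorname{tr}Y=1$, let

$$\sigma_i^2=\frac1p+u_i^TYu_i,\qquad f(Y)=\sum_i\ln\sigma_i^2\in[-p\ln p,\ p\ln2].$$

Start with $Y=u_1u_1^T$. While (6) fails, choose a unit vector $h$ with $\sum_i(u_i^Th)^2/\sigma_i^2\ge2p$. Replace $Y$ by $(1-\gamma)Y+\gamma hh^T$, where $\gamma=1/(2p^2)$. This multiplies $\sigma_i^2$ by $1+\gamma d_i$, where

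$$d_i=\frac{(u_i^Th)^2-u_i^TYu_i}{\sigma_i^2}\in[-1,p],\qquad\sum_id_i\ge p.$$

Since $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, the value of $f$ increases by at least $\gamma p-\gamma^2p^3=1/(4p)$. Hence (6) holds after $O(p^2\log p)$ steps.

The construction provides a decomposition

$$Y+\frac1p\sum_ju_ju_j^T=\sum_{l=1}^mg_lg_l^T,\qquad m=O(p^2\log p),\qquad\sum_l\|g_l\|^2=2.$$

By [1], one can construct in polynomial time a list of $O(m^2)$ vectors $e\in\{-1,1\}^m$ on which any four coordinates are independent and uniform. Let $Z$ consist of the corresponding vectors $\zeta=\sum_le_lg_l$. Then $\mathbb E\|\zeta\|^2=2$ and $\|\zeta\|^2\le2m$.

For $S=u_i^T\zeta$, we have $\mathbb ES^2\ge\sigma_i^2$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. As in the fourth moment method [5], Hölder's inequality $\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$ yields $\mathbb E|S|\ge\sigma_i/\sqrt3\ge\sigma_i/2$. □

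Now define

$$D_i=\frac12\Big(E_i+\frac1pI\Big),\qquad\|w\|_i=\sqrt{w^TD_iw},\qquad c_i=\frac1{2\sigma_i\sqrt p},$$

and

$$F(w)=\sum_{i=1}^pc_i\,\|w\|_i\,|u_i^Tw| .$$

We have $\sum_iD_i\preceq I$ and, by (6), $\sum_ic_i^2u_iu_i^T\preceq I$. The Cauchy–Schwarz inequality gives

$$\sum_ic_i\|w\|_i\,|u_i^Tw'|\le\|w\|\,\|w'\|\qquad\text{for all }w,w'. \tag{8}$$

In particular, $0\le F(w)\le\|w\|^2$, and $F$ is $2$-Lipschitz on the unit ball.

We will maximize $F$ locally on the unit sphere. The next lemma shows that $F$ has a convex kink along each hyperplane $u_i^Tw=0$, while its concavity is bounded independently of $p$.

**Lemma 3.3.** *For all $w\ne0$ and all $h$,*

$$\frac{F(w+h)+F(w-h)}2\ \ge\ F(w)-\|h\|^2+\sum_ic_i\|w\|_i\big(|u_i^Th|-|u_i^Tw|\big)_+ .$$

**Proof.** Fix $i$, and write $a=\|w\|_i$, $b=w^TD_ih/a$, $y=u_i^Tw$ and $k=u_i^Th$. By the Cauchy–Schwarz inequality, $|b|\le\|h\|_i$ and $\|w\pm h\|_i\ge a\pm b$. Therefore

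$$\begin{aligned}\frac{\|w+h\|_i|y+k|+\|w-h\|_i|y-k|}2&\ge a\,\frac{|y+k|+|y-k|}2+b\,\frac{|y+k|-|y-k|}2\\&\ge a\max\{|y|,|k|\}-\|h\|_i|k|\\&=a|y|+a(|k|-|y|)_+-\|h\|_i|k|.\end{aligned}$$

Multiply by $c_i$, sum over $i$, and use $F(h)\le\|h\|^2$. □

**Proof of Theorem 3.1.** Let

$$J=\lceil\log p\rceil+5,\qquad\mathcal S=\{1,2^{-1},\dots,2^{-J}\},\qquad\delta=4^{-J}.$$

Let $H$ consist of the vectors $\pm su_i$ and $\pm s\zeta$, for $s\in\mathcal S$, $i=1,\dots,p$ and $\zeta\in Z$. We look for a unit vector $w$ such that

$$F(w+h)-F(w)\|w+h\|^2\le\delta\qquad\text{for all }h\in H. \tag{9}$$

Start from any unit vector. If some $h$ violates (9), then $w+h\ne0$, and replacing $w$ by $(w+h)/\|w+h\|$ increases $F$ by more than $\delta/\|w+h\|^2$. This gain is at least an inverse polynomial in $p$. Since $0\le F\le1$ on the sphere, (9) is reached after polynomially many steps.

Fix the resulting $w$, and put

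$$y_i=|u_i^Tw|,\qquad\alpha_i=c_i\|w\|_i,\qquad\tau_i=y_i/\sigma_i .$$

Since $1/\sqrt{2p}\le\|w\|_i\le1$ and $1/p\le\sigma_i^2\le2$, we have $1/(4p)\le\alpha_i\le1/2$. Averaging (9) over $h$ and $-h$ gives

$$\frac{F(w+h)+F(w-h)}2\le F(w)(1+\|h\|^2)+\delta.$$

Together with Lemma 3.3 and $F(w)\le1$, this yields

$$\sum_i\alpha_i\big(|u_i^Th|-y_i\big)_+\le2\|h\|^2+\delta\qquad\text{for all }h\in H. \tag{10}$$

We use (10) in two ways.

*Distance from each hyperplane.* As $2^{-J}\le1/(32p)\le\alpha_i/6<1$, there is an $s\in\mathcal S$ with $\alpha_i/12<s\le\alpha_i/6$. Take $h=su_i$ in (10) and keep only the $i$th term. Since $\delta\le s^2$, we get $\alpha_i(s-y_i)\le3s^2$. Hence

$$y_i\ge s-\frac{3s^2}{\alpha_i}\ge\frac{\alpha_i}{16}>0. \tag{11}$$

*Total weight of nearby hyperplanes.* Take $h=s\zeta$ in (10) and average over $\zeta\in Z$. By Jensen's inequality and (7),

$$\sum_i\alpha_i\Big(\frac{s\sigma_i}2-y_i\Big)_+\le4s^2+\delta\le5s^2 .$$

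Each index with $\tau_i\le s/4$ contributes at least $\alpha_i\sigma_is/4$ to the left side. Thus

$$\sum_{i:\ \tau_i\le s/4}\alpha_i\sigma_i\le20s\qquad\text{for all }s\in\mathcal S. \tag{12}$$

*Summation.* By (11),

$$\tau_i\ge\frac{\alpha_i}{16\sigma_i}\ge\frac1{64\sqrt2\,p}>\frac{2^{-J}}8.$$

So either $\tau_i>1/4$, or $\tau_i\in(s/8,s/4]$ for some $s\in\mathcal S$. We also have

$$\sum_i\alpha_i\sigma_i=\frac1{2\sqrt p}\sum_i\|w\|_i\le\frac12.$$

Consider the sum $\sum_i\alpha_i\sigma_i/\tau_i$. The indices with $\tau_i>1/4$ contribute at most $2$. By (12), each of the $J+1$ intervals contributes at most $160$. Therefore

$$\sum_i\frac{\alpha_i\sigma_i}{\tau_i}\le160J+162. \tag{13}$$

Finally, $E_i\preceq2D_i$ and $\|w\|_i=2\sqrt p\,\sigma_i\alpha_i$, so

$$\frac{w^TE_iw}{y_i^2}\le8p\,\frac{\sigma_i^2\alpha_i^2}{y_i^2}.$$

By (11), the right side is at most $4096p$. It is also at most $128p\,\alpha_i\sigma_i/\tau_i$. Summing the latter bound and using (13) proves (5).

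*Bit complexity.* Let the data be rational as in the statement, so that each $u_iu_i^T$ is rational. In Lemma 3.2, condition (6) is tested exactly, and Gaussian elimination returns a violating vector if there is one. The matrix in (6) has norm at most $p^2$. The margin between $4p$ and $2p$ therefore lets us round $h$ to a normalized integer vector whose entries are polynomially bounded in $n$ and $p$. So $Y$ stays rational and of polynomial size.

The left side of (9) involves only arithmetic, absolute values and square roots, and can be evaluated within $\delta/4$ in polynomial time. We move only if the computed value exceeds $3\delta/4$, in which case the true value exceeds $\delta/2$. By the Lipschitz bound after (8), the new iterate can be rounded to a normalized integer vector with polynomially bounded entries, losing at most half of the gain. The number of steps remains polynomial, and (9) holds exactly at termination. Since (5) is scale invariant, we output the integer vector. □

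The factor $p$ in the bound on the sum is necessary, as $E_i=u_iu_i^T$ with orthonormal $u_i$ shows.

## 4. The approximation ratio and its near optimality

For $1\le q\le\infty$, let $r_q(x)$ be the $\ell_q$-norm of the vector of the $p$ quotients. Let $(\text{SRQ}_q)$ be the problem of minimizing $r_q$ over the feasible set of (SRQ). Thus $r_1=r$.

**Theorem 4.1.** *Assume (1). A deterministic polynomial-time algorithm finds a feasible rational $x$ with*

$$r(x)\le64C\,p\log p\cdot v(\mathrm{SRQ}_{\rm FSDP})\le64C\,p\log p\cdot v(\mathrm{SRQ}),$$

*where $C$ is the constant of Theorem 3.1. For every $q\in[1,\infty]$, the same $x$ satisfies*

$$r_q(x)\le64C\,p^{2-1/q}(\log p)^{1/q}\,v(\mathrm{SRQ}_q).$$

**Proof.** Apply Theorem 2.1. If it returns $x$ with $r(x)=0$, we are done. Otherwise, compute $w$ by Theorem 3.1 and set $x=Tw$. Let $v^*=v(\text{SRQ}_{\rm FSDP})$. By (3) and (5),

$$r_1(x)\le64Cp\log p\cdot v^*,\qquad r_\infty(x)\le64Cp\,v^*.$$

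Both claims now follow from $r_q\le r_1^{1/q}r_\infty^{1-1/q}$ and $v^*\le v(\text{SRQ})\le p^{1-1/q}v(\text{SRQ}_q)$. □

Example (2) shows that any comparison with $(\text{SRQ}_{\rm FSDP})$ must lose a factor of order $p$. The next result applies to all polynomial-time algorithms. Recall that the Exponential Time Hypothesis (ETH) asserts that, for some $\beta>0$, 3SAT on $k$ variables cannot be solved in time $O(2^{\beta k})$.

**Theorem 4.2.** *Fix $q\in[1,\infty]$ and $\epsilon>0$.*

*(a) Unless P = NP, no polynomial-time algorithm approximates $(\mathrm{SRQ}_q)$ within $p^{2-1/q-\epsilon}$.*

*(b) Under ETH, no polynomial-time algorithm approximates it within $o(p^{2-1/q}/\log^2p)$.*

*Both statements hold when all $A_i$ and $B_i$ are positive definite. They also hold when all $B_i$ are positive definite and all $A_i$ have rank one.*

**Proof.** We reduce from not-all-equal 3SAT, which is NP-complete [14]. It asks for a truth assignment under which every three-literal clause contains both a true and a false literal.

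For a formula on $k$ variables, let $x=(x_0,\dots,x_k)$. For a clause $K$, let $\ell_K(x)$ be the sum of its three literals, where the $j$th variable is written as $x_j$ and its negation as $-x_j$. Consider the following pairs $(\xi,\eta)$ of linear forms:

$$(4x_j,\,3x_0)\ \text{ and }\ (2x_0,\,x_j)\quad(j=1,\dots,k),\qquad(2x_0,\,\ell_K(x))\quad(K\text{ a clause}).$$

Let $M$ be the number of pairs.

If the formula is satisfiable, there is an $x\in\{-1,1\}^{k+1}$ with $|\ell_K(x)|=1$ for all $K$. At this point, every pair satisfies

$$|\xi|-|\eta|=1,\qquad|\eta|\le3. \tag{14}$$

If the formula is unsatisfiable, we claim that at every $x\ne0$ some pair satisfies

$$|\xi|\le|\eta|,\qquad|\eta|\ge\|x\|_\infty. \tag{15}$$

If $\|x\|_\infty\ge2|x_0|$, take $(2x_0,x_j)$ with $|x_j|=\|x\|_\infty$. So suppose that $\|x\|_\infty<2|x_0|$. If $4|x_j|\le3|x_0|$ for some $j\geq1$, take $(4x_j,3x_0)$. Otherwise the signs of $x_1,\dots,x_k$ define an assignment, and some clause $K$ has three literals of the same sign. Then $|\ell_K(x)|>\frac94|x_0|$, and $(2x_0,\ell_K(x))$ satisfies (15).

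Given an integer $N\ge1$, introduce for every pair the quotients

$$\frac{\eta^2}{\big(\xi-\frac lN\eta\big)^2+\frac{\|x\|^2}{(k+1)N^2}},\qquad l=-N,\dots,N. \tag{16}$$

There are $p=M(2N+1)\le3MN$ of them. The numerators have rank one and the denominators are positive definite.

Under (14), every quotient is at most $9$. Under (15), some $l$ gives $|\xi-l\eta/N|\le|\eta|/(2N)$, and also $\|x\|^2/(k+1)\le\eta^2$. That quotient is then at least $4N^2/5$. Adding each denominator to its numerator makes all numerators positive definite and raises every quotient by $1$. In both versions:

- if the formula is satisfiable, then $v(\text{SRQ}_q)\le10p^{1/q}$;
- otherwise, every $x\neq0$ has a quotient of size at least $4N^2/5\ge4p^2/(45M^2)$.

Consequently, an algorithm with approximation factor at most

$$\frac{p^{2-1/q}}{113M^2} \tag{17}$$

decides the formula: it is satisfiable exactly when all quotients at the returned point are below $4N^2/5$.

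For (a), take $N=M^{\lceil3/\epsilon\rceil}$. The reduction is polynomial, and $p^\epsilon\ge113M^2$ once $M\ge113$.

For (b), we use the sparsification lemma [9] and the standard linear-size reduction from 3SAT. Under ETH, they give a $\beta'>0$ such that not-all-equal 3SAT cannot be solved in time $O(2^{\beta'M})$. Take $N=2^{\lceil\gamma M\rceil}$ with a fixed rational $\gamma>0$. Then $\log p\ge\gamma M$, so a factor $o(p^{2-1/q}/\log^2p)$ is below (17) for large $M$. The formula is thus decided in time $2^{c\gamma M}M^{O(1)}$, where $c$ does not depend on $\gamma$. Choosing $\gamma<\beta'/c$ gives a contradiction. □

We now return to total least squares.

**Corollary 4.3.** *Problem (WRLS) with $p\ge2$ observations, rational data, $V_i\succ0$, $\rho>0$ and nonsingular $L$ has a deterministic polynomial-time $O(p\log p)$-approximation. Even for $L=I$, no polynomial-time algorithm achieves the factor $p^{1-\epsilon}$ for a fixed $\epsilon>0$ unless P = NP, and none achieves $o(p/\log^2p)$ under ETH.*

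**Proof.** In the variable $z=(x;\theta)$, consider the homogeneous function

$$\sum_{i=1}^p\frac{(a_i^Tx+b_i\theta)^2}{z^TV_iz}+\frac{\rho\|Lx\|^2}{\theta^2}.$$

Its $p+1$ quotients satisfy (1), since $V_i\succ0$ and $L$ is nonsingular. Every feasible $z$ has $\theta\ne0$ and can be scaled to $\theta=-1$, where the function is the objective of (WRLS). So Theorem 4.1 applies.

For hardness, set $x_0=-1$ in (16) and add the term $\frac1k\sum_{j=1}^kx_j^2$. This is an instance of (WRLS) with $L=I$. Its value is at most $9p+1\le10p$ if the formula is satisfiable, and at least $4N^2/5$ otherwise. The proof of Theorem 4.2 with $q=1$ now applies. □

## 5. Conclusions

Under assumption (1), a sum of $p$ real generalized Rayleigh quotients can be minimized within a factor $O(p\log p)$ in polynomial time. The exponent of $p$ is optimal unless P = NP, and the factor is optimal up to $O(\log^3p)$ under ETH. The same holds for (WRLS).

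These guarantees are multiplicative and concern minimization with nonnegative numerators. They do not transfer to the maximization form through the constant shift used in [15]. The constants are large, and we have not tried to reduce them. We leave open whether the logarithm in Theorem 3.1 can be removed, and where the exact threshold lies between $p/\log^2p$ and $p\log p$.
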